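# Exact-Lipschitz Chains: Polynomial Time with ReLU, NP-Hard with FELU

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact-Lipschitz Flows (ELF) normalize a scalar one-layer network by its exact Lipschitz constant. We study how far this extends to *chains*, the compositions of $L$ such networks with $H$ units each. A ReLU chain can have $H^L$ pieces, yet we compute its Lipschitz constant in $O(L^2H\log H)$ operations and prove this optimal for algebraic computation trees. With FELU, the piecewise quadratic activation used in ELF, the problem is NP-hard already for $H=22$, and deciding whether the residual flow is invertible is coNP-hard. The normalizing constant $\max(1,\mathrm{Lip})$ still has a fully polynomial approximation scheme. For FELU chains of constant width whose blockwise Lipschitz bound is at most 2, accuracy $2^{-CL}$ can be reached in time $2^{O(L^{2/3})}$, up to polynomial factors. For large $C$ and $H\ge22$, the Exponential Time Hypothesis rules out $2^{o(\sqrt L)}$. Finally, for ordinary ReLU networks with scalar input and output, the problem is polynomial at width two and NP-hard to approximate within any factor at width three.

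## 1 Introduction

A residual flow $x+g(x)$ is invertible when $\mathrm{Lip}(g)<1$. This condition is usually enforced through a product of layerwise bounds, which can be very loose. Gopal (2021) observed that no such loss is necessary when $g$ has one input, one hidden layer and a piecewise quadratic activation. The resulting flow, ELF, computes $\mathrm{Lip}(g)$ exactly in $O(H^2)$ operations and reaches higher dimensions through a hypernetwork.

The simplest way to deepen this branch is to compose several copies of it, passing a single number from each to the next. Such a chain can oscillate exponentially often, so inspecting every piece is too expensive. On the other hand, the hardness proofs that we know store several numbers at once, which a chain cannot do.

In this paper, we show that the complexity of chains depends on the activation. With ReLU, exact normalization is efficient at every depth. With FELU, which Gopal introduced after ReLU flows failed to train, it is NP-hard. In our reduction the memory of the computation is carried by the accumulated log-derivative, which uses the curvature of the activation. We complement this with two approximation algorithms for FELU chains, and we locate the width at which ordinary scalar-input ReLU networks become hard.

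## 2 Related Work

### 2.1 Computing Lipschitz Constants

Virmaux and Scaman (2018) proved NP-hardness for two-layer networks with many inputs, and Jordan and Dimakis (2020) gave inapproximability results and an exact mixed-integer method. Froese et al. (2026) and Das et al. (2026) proved hardness parameterized by the input dimension. These results do not apply to a single input.

The closest result is by Li, Liu and You (2026), who reduce MAX-2SAT to the Lipschitz constant of a scalar-input ReLU network. Their network extracts the bits of an assignment and holds them side by side, so its width grows with the instance. Bournez et al. (2026) study verification of narrow scalar-input ReLU networks. They show that width one is tractable and ask whether one of their constructions can be carried out at width three. We know of no earlier hardness result for the Lipschitz constant of a chain.

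### 2.2 One-Dimensional Dynamics

Telgarsky (2016) used scalar compositions to obtain exponentially many oscillations. Following the forward orbits of turning points is the idea behind kneading theory (Milnor and Thurston, 1988), and maximizing over preimages is standard in ergodic optimization (Jenkinson, 2019). Our ReLU algorithm combines these two ideas. Our reduction telescopes polynomials along a digit expansion, as Yarotsky (2017) did for the square.

Our subexponential algorithm uses Koebe distortion for inverse branches (de Melo and van Strien, 1993) and a standard recursion for Davenport–Schinzel sequences (Sharir and Agarwal, 1995). A qualitative relative is the theorem of Gao and Shen (2022) that optimizing measures of nondegenerate analytic potentials over analytic expanding circle maps have zero entropy.

## 3 Background

### 3.1 Exact-Lipschitz Flows

A *block* with $H$ units is a function
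$$f(x)=b_0+\sum_{i=1}^H c_i\,\phi(w_ix+b_i).$$
The activation $\phi$ is either $\mathrm{ReLU}(x)=x_+$ or FELU, which is defined by $\mathrm{FELU}(0)=0$ and
$$\mathrm{FELU}'(x)=\min(1,(x+1)_+).$$
The derivative of a FELU block is continuous and piecewise linear, with at most $2H$ knots. ELF finds the Lipschitz constant by evaluating the derivative at these knots.

Conversely, suppose that $f'$ is continuous, piecewise linear and constant near $\pm\infty$. Then $f$ is a FELU block. A linear increment $\Delta$ of $f'$ over $[s,t]$ is supplied by the single unit $\Delta(t-s)\,\mathrm{FELU}\big(\frac{x-t}{t-s}\big)$. A nonzero slope at $-\infty$ takes two more units, since $\mathrm{FELU}(x)-\mathrm{FELU}(-x-1)$ has derivative one.

### 3.2 Chains

A *chain* is a composition $g=f_L\circ\cdots\circ f_1$ of blocks with at most $H\ge2$ units each. Equivalently, it is a network with scalar input and output whose weight matrices have rank at most one. The *orbit* of $x_0$ is given by $x_\ell=f_\ell(x_{\ell-1})$. The blockwise bound on $\mathrm{Lip}(g)$ is
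$$\Pi(g)=\prod_{\ell=1}^L\mathrm{Lip}(f_\ell).$$

Running times count bit operations on networks with rational weights of total length $n$. The Exponential Time Hypothesis (ETH) states that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$.

## 4 Exact Lipschitz Constants at Depth

### 4.1 ReLU Chains

**Theorem 4.1.** *The Lipschitz constant of a ReLU chain can be computed with $O(L^2H\log H)$ arithmetic operations and comparisons, and in time $\mathrm{poly}(n)$. For $H\ge5$, every algebraic computation tree that distinguishes $\mathrm{Lip}(g)\le1$ from $\mathrm{Lip}(g)\ge2$ has depth $\Omega(L^2H\log H)$.*

The key idea is to index slopes by the output. The derivative has exponentially many pieces as a function of the input. However, the largest slope with which a given output is reached has only $O(LH)$ pieces. The proof is in Appendix A.

### 4.2 FELU Chains

**Theorem 4.2.** *There is an absolute constant $C$ such that, for FELU chains with $H=22$ and $\Pi(g)\le2$, it is NP-hard to distinguish between the following cases:*

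1. *$g'(x)\le-1-2^{-CL}$ for some $x$, and $x\mapsto x+g(x)$ is not injective.*
2. *$\mathrm{Lip}(g)\le1-2^{-CL}$.*

*Under ETH, they cannot be distinguished in time $2^{o(\sqrt L)}\mathrm{poly}(n)$.*

In particular, deciding whether $x+g(x)$ is invertible is coNP-hard.

The chain in the proof reads the digits of its input and discards each one after reading it. The discarded digits still determine the accumulated log-derivative, which to leading order is a quadratic function of the unread part. We shape this quadratic so that the slope can be maximal only if the next digits repeat a partial solution three times. Three copies give enough freedom to build a new, much weaker quadratic, and the process continues. A parabola takes each value twice, which lets us insert binary choices. The proof is in Appendix B.

### 4.3 Approximation for FELU Chains

**Theorem 4.3.** *Let $g$ be a FELU chain.*

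1. *For $0<\delta\le1$, a number $\Lambda$ with $\mathrm{Lip}(g)\le\Lambda\le(1+\delta)\max(1,\mathrm{Lip}(g))$ can be computed in time $\mathrm{poly}(n,1/\delta)$.*
2. *For an integer $b\ge1$, $\mathrm{Lip}(g)$ can be computed within additive error $2^{-b}\Pi(g)$ in time $H^{O((L+b)^{2/3})}\mathrm{poly}(n)$.*

The first algorithm gives a safe normalization that is within any fixed percentage of exact. At the accuracy of Theorem 4.2, however, its time bound is exponential in $L$, as is the number of pieces. The second algorithm shows that even this accuracy can be reached in subexponential time. Both proofs are in Appendix C.

### 4.4 Narrow Networks

We finally drop the rank-one restriction. The width of a network is the size of its largest hidden layer.

**Theorem 4.4.** *Consider ReLU networks with scalar input, scalar output and arbitrary depth. At width at most two, the Lipschitz constant can be computed in polynomial time. At width three, it is NP-hard to distinguish Lipschitz constant $0$ from Lipschitz constant at least $1$.*

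A network of width two acts as a chain on a small collection of lines. Width three is enough to maintain two independent numbers. The proof is in Appendix D.

## 5 Limitations

The hard instances of Theorem 4.2 use high-precision weights and an exponentially small gap. By Theorem 4.3, an inverse-polynomial gap would be easy, so the result limits exact normalization but permits normalization with a margin. The exponents $1/2$ and $2/3$ do not match, and we have not optimized the width 22. The lower bound in Theorem 4.1 is specific to algebraic computation trees. We report no experiments on training deep chains.

## 6 Conclusion and Future Work

The exact computation behind ELF extends to chains of any depth with ReLU. Unless P = NP, it does not extend in polynomial time with FELU, although it can be approximated to any fixed accuracy. Two questions remain: the correct exponent between $1/2$ and $2/3$, and whether accuracy $\delta$ can be reached in time $\mathrm{poly}(n)\,\delta^{-o(1)}$.

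## A ReLU Chains

### A.1 Upper Bound

Intervals below may be unbounded or consist of a single point.

**Lemma A.1.** *Let $X_0,\dots,X_L$ be linearly ordered sets, with maps $f_\ell:X_{\ell-1}\to X_\ell$ and weights $v_\ell:X_{\ell-1}\to[0,\infty)$. Suppose that each $X_{\ell-1}$ is partitioned into at most $P$ intervals, where $P\ge2$. On each part, suppose that $v_\ell$ is constant and that $f_\ell$ is monotone and maps intervals onto intervals. Then*
$$\max_{x_0}\prod_{\ell=1}^L v_\ell(x_{\ell-1})$$
*can be found with $O(L^2P\log P)$ comparisons, multiplications and computations of the image of an interval.*

*Proof.* Put $V_0=1$ and
$$V_\ell(y)=\max\{V_{\ell-1}(x)v_\ell(x):f_\ell(x)=y\},$$
with $\max\emptyset=0$. The answer is $\max V_L$.

Suppose that $V_{\ell-1}$ has $j$ jumps, meaning that it is constant on each of $j+1$ consecutive intervals. Overlay these with the given partition. Its $i$th part is divided into $r_i$ intervals, where $\sum_i r_i\le j+P$.

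Restrict the maximum defining $V_\ell$ to the $i$th part. By monotonicity the fibres are ordered, so the first of the $r_i$ intervals attaining the maximum depends monotonically on $y$. Extended by zero outside the image, this restricted maximum therefore has at most $r_i+1$ jumps. It is found in one scan, since consecutive images share at most one point.

The number of jumps of a maximum of step functions is at most the sum of their numbers of jumps. Thus $V_\ell$ has at most $j+2P$ jumps, and at most $2\ell P$ by induction. Merging the $P$ restricted maxima in a balanced tree costs $O(\ell P\log P)$. Summing over $\ell$ proves the lemma. ∎

For a ReLU chain, sort the knots of each block and compute its affine pieces. Let $v_\ell=|f_\ell'|$ between knots and $v_\ell=0$ at knots, so that $P\le2H+1$.

A positive product of weights equals $|g'(x_0)|$. Conversely, on an affine piece of $g$ with nonzero slope, all partial compositions are injective, so all but finitely many orbits avoid the knots. Hence the maximum in Lemma A.1 is $\mathrm{Lip}(g)$.

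Every finite endpoint is the image of a knot under at most $L$ affine maps, and every value is a product of at most $L$ slopes. All numbers therefore have polynomial length.

### A.2 Lower Bound

Ben-Or (1983) proved that an algebraic computation tree deciding a subset of $\mathbb R^N$ with $M$ connected components has depth $\Omega(\log M)-O(N)$.

First suppose that $L$ exceeds a sufficiently large constant. Put
$$k=\lfloor(L-1)/2\rfloor,\qquad N=k\lfloor(H-2)/3\rfloor,\qquad a=NH^{-k},\qquad \eta=a/8.$$
Given $u_j\in[j-1,j-2\eta]$ for $j=1,\dots,N$, distribute the functions
$$(x-u_j)_+-2(x-u_j-\eta)_++(x-u_j-2\eta)_+$$
evenly among $k$ blocks, adding them to the identity. The composition maps $(u_j,u_j+\eta)$ onto $(u_j,u_j+2\eta)$ with slope 2. Its other slopes are 0 and 1.

Next apply the $k$ blocks
$$x_++2\sum_{i=1}^{H-1}(-1)^i(x-i\alpha)_+,\qquad \alpha=N/H,\dots,N/H^k.$$
They are 1-Lipschitz, and their composition equals $\mathrm{dist}(x,2a\mathbb Z)$ on $[0,N]$. Finish with $(x-a/2)_+$ and, if needed, an identity block.

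The Lipschitz constant is at most 1 if every $[u_j,u_j+2\eta]$ lies within distance $a/2$ of $2a\mathbb Z$. Otherwise it is 2. The set of $u$ in the first case has at least $(1/(2a)-2)^N\ge H^{kN/2}$ components. Checking the ranges of the $u_j$ and forming the weights takes $O(LH)$ operations. Ben-Or's theorem now gives $\Omega(L^2H\log H)$.

For bounded $L$, use the single block
$$\sum_{j\le H/2}\big[(x-u_j)_+-(x-u_j-1)_+\big],$$
followed by identities. Its Lipschitz constant is 1 when the $u_j$ are pairwise at least 1 apart, and at least 2 otherwise. There are $\lfloor H/2\rfloor!$ components, giving $\Omega(H\log H)$. This proves Theorem 4.1. ∎

## B Hardness of FELU Chains

We reduce from Exact Cover: given $m$ subsets of $\{1,\dots,w\}$, decide whether some of them partition this set. The problem is NP-hard. Under ETH it has no $2^{o(w+m)}$ algorithm, by the sparsification lemma (Impagliazzo et al., 2001) and the standard linear-size reductions through 1-in-3-SAT.

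Adding new elements as singleton sets lets us assume that $w$ is large. Throughout this appendix, $D=1000$ and all implied constants are absolute.

### B.1 Programs

**Definition B.1.** A *program* is a sequence of $N$ steps on the states $\{0,1\}$. Step $i$ has a rational scale $0<q_i\le1/D$ and a set of edges. Each edge has a source state, a target state, a digit $p\in\{0,1\}$, a sign $\sigma\in\{\pm1\}$ and a weight $u$. The weight is a polynomial of degree at most two with rational coefficients in $[-1,1]$. Within a step, edges with the same source have different digits. All edges of the first step start in state 0, and all edges of the last step end there.

A *run* consists of a path with one edge from each step and a number $x_N\in[-2,2]$. Its coordinates and score are
$$x_{i-1}=p_i+\sigma_iq_ix_i,\qquad \mathrm{score}=\sum_{i=1}^Nu_i(x_i).$$
All coordinates lie in $[-2,2]$. The sign of the path is $\prod_i\sigma_i$.

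Put $\beta=D^{-w}$ and $\lambda=1+\beta+\beta^2$. For $r=1,2$, let $\Sigma_r$ be the set of numbers $\sum_{i=1}^ws_iD^{1-i}$ with digits $s_i\in\{0,\dots,r\}$.

A *read* consists of $3w$ consecutive steps with scale $1/D$, positive signs and both digits allowed. It stays in one state, except possibly at its last step. Its digits spell three numbers $y_0,y_1,y_2\in\Sigma_1$. If $z$ is the coordinate after the read, the coordinates before its three thirds are
$$X_2=y_2+\beta z,\qquad X_1=y_1+\beta X_2,\qquad X_0=y_0+\beta X_1 .$$

**Lemma B.2.** *Let $G(s,z)$ be a rational polynomial of total degree at most three, with no $z^3$ term and with coefficients bounded by $\kappa$. A read can be given quadratic weights with coefficients $O(\kappa\beta^{-3})$ such that their sum is always $O(\kappa\beta^{-3})$ and equals $G(s,z)$ whenever $y_0=y_1=y_2=s$.*

*Proof.* For $j=0,1,2$ and $k=1,2,3$, consider the bounded quantities
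$$Z_{j,k}=X_j^k-(\beta^{3-j}z)^k .$$
Number the steps of the read from 1 to $3w$. Telescoping gives
$$Z_{j,k}=\sum_{i=jw+1}^{3w}D^{-k(i-1-jw)}\Big[(p_i+x_i/D)^k-(x_i/D)^k\Big].$$
Each summand has degree at most two in $x_i$, with bounded coefficients determined by the edge. Thus $Z_{j,k}$ is a sum of edge weights.

When all $y_j=s$, we have $X_j=\lambda_j(s+r_jz)$, where
$$(\lambda_0,\lambda_1,\lambda_2)=(\lambda,1+\beta,1),\qquad r_j=\beta^{3-j}/\lambda_j.$$
Consequently,
$$\lambda_j^{-k}Z_{j,k}=\sum_{i<k}\binom ki r_j^{\,i}s^{k-i}z^i .$$
Since $r_2-r_1\ge\beta/2$ and $r_1-r_0\ge\beta^2/2$, the inverse of the Vandermonde matrix $(r_j^{\,i})_{0\le i,j\le2}$ has entries $O(\beta^{-3})$. Every monomial of $G$ containing $s$ is therefore a combination of the $Z_{j,k}$ with coefficients of this size. The remaining monomials form a quadratic in $z$, which we add to the last edges. ∎

### B.2 Encoding Exact Cover

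**Lemma B.3.** *From an Exact Cover instance one can construct, in polynomial time, a program with $N=m(6w+1)+1$ steps and the following properties. If a cover exists, there are paths of both signs whose score is zero for every $x_N$. Otherwise every run has score at most $-\gamma$, where $\gamma=\beta^{40m+22}$.*

*Proof.* Encode the sets by their indicator digits as $a_1,\dots,a_m\in\Sigma_1$, and let $T\in\Sigma_1$ have all digits equal to one. Put $\rho=\beta^{10}$ and $K_j=\beta^{20j}$. A path will choose bits $c_1,\dots,c_m$, and $s$ will denote the current partial sum of the $c_ia_i$.

*Checked reads.* Suppose that the score accumulated before a read, written in terms of the current coordinate $x$, is
$$K\big[-(x-\lambda s)^2+E(s,x)\big],\tag{B.1}$$
where $s\in\Sigma_2$ and $E$ is either $0$ or $-2\lambda\rho sx^2$. Let $\Psi(s,z)$ be a target polynomial of degree at most three, with no $z^3$ term and with coefficients $O(1/\rho)$. Apply Lemma B.2 to
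$$G(s,z)=\beta^{20}K\,\Psi(s,z)-K\,E(s,\lambda s+\beta^3z),$$
whose coefficients are $O(K\beta^{10})$. Also add $K\beta^6z^2$ to the last edges. These weights do not depend on the value of $s$. On every run they contribute at most $5K\beta^6$.

Call the read *honest* if $y_0=y_1=y_2=s$. In that case $x=\lambda s+\beta^3z$, and the accumulated score becomes exactly
$$\beta^{20}K\,\Psi(s,z).\tag{B.2}$$
Otherwise $y_0+\beta y_1+\beta^2y_2$ and $\lambda s$ have different base-$D$ digits, so they differ by at least $D\beta^3$. Hence $|x-\lambda s|\ge(D-2)\beta^3$, and the score after the read is at most
$$-K(D-2)^2\beta^6+O(K\beta^{10})+5K\beta^6\le-2K\beta^6.\tag{B.3}$$

*Processing one set.* Define
$$\Psi_0(s,x)=\frac{2\lambda}{\rho}\,s\,x(1-x)-\lambda^2s^2 .$$
We maintain the following invariant. Before set $i$ is processed, a run whose reads have all been honest is in state 0 and has accumulated score $K_{2i-1}\Psi_0(s,x)$. This holds initially, with $s=0$. Set $i$ is processed in three phases.

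1. Take one step of scale $\rho$ with two edges, both of weight $-K_{2i-1}z^2$. The edge $x=\rho z$ leads to state $c_i=0$, and the edge $x=1-\rho z$ leads to state $c_i=1$. On both edges $x(1-x)=\rho z-\rho^2z^2$. The score becomes
$$K_{2i-1}\big[-(z-\lambda s)^2-2\lambda\rho sz^2\big],$$
which has the form (B.1).

2. In each state $c_i$, perform a checked read with $K=K_{2i-1}$ and target $-(z-\lambda(s+c_ia_i))^2$. Let its last edges return to state 0. After replacing $s$ by $s+c_ia_i$, the score (B.2) has the form (B.1) with $K=K_{2i}$ and $E=0$.

3. Perform a checked read with $K=K_{2i}$ and target $\Psi_0$, which restores the invariant. For $i=m$, use the target $-(s-T)^2$ instead.

An honest read forces $s\in\Sigma_1$, so $s\in\Sigma_2$ up to and including the first dishonest read. End the program with a step whose two edges, $x=z/D$ and $x=1-z/D$, have weight zero and lead to state 0. For large $w$, all weight coefficients lie in $[-1,1]$.

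*Scores.* Adding two elements of $\Sigma_1$ produces no carries. Hence a choice of bits admits a path with only honest reads exactly when the chosen sets are disjoint. Such a path has score $-K_{2m+1}(s-T)^2$. This is zero for a cover and at most $-\gamma$ otherwise. The last step supplies both signs.

On any other path, let the first dishonest read have parameter $K\ge K_{2m}$. Later reads contribute at most $2\beta^{20}K$ in total, and all other later steps contribute at most zero. By (B.3), the score is at most $-K\beta^6\le-\gamma$. ∎

### B.3 From Programs to Chains

**Lemma B.4.** *Given a program with $N$ steps and a rational $\varepsilon>0$ with $N\varepsilon$ sufficiently small, one can construct in polynomial time a FELU chain $g$ with $L=2N+1$, $H=22$ and $\Pi(g)\le3/2$ such that:*

1. *If $|g'(x)|>3/4$, then some run satisfies $\log|g'(x)|\le\varepsilon^2\,\mathrm{score}+O(N\varepsilon^3)$.*
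2. *For every run with $x_N=0$, there is an $x$ such that $g'(x)$ has the sign of the path and $\log|g'(x)|=\varepsilon^2\,\mathrm{score}+O(N\varepsilon^3)$.*
3. *$g'(x)=0$ for large $|x|$.*

*Proof.* We first make the weights concave. At step $i$, replace $u(z)$ by
$$\bar u(z)=u(z)-2z^2+2(p+\sigma q_iz)^2,$$
omitting the last term when $i=1$. The added terms telescope, so along every run
$$\sum_i\bar u_i(x_i)=\mathrm{score}-2x_N^2.\tag{B.4}$$
The leading coefficient of $\bar u$ lies in $[-3,-1/2]$. Approximating a square root gives bounded rationals $A,B,a$ with $\bar u(z)=A+Bz-6a^2z^2+O(\varepsilon)$ for $|z|\le10$.

Represent state $c$ with coordinate $x$ by the real number $20c+x$. An edge of step $i$ from $c$ to $c'$ has the chart
$$z\mapsto20c+p+\sigma q_iz.$$
The centres of the at most four charts are at least 1 apart, so their ranges for $|z|\le10$ are disjoint. We realize the step by two blocks.

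*First block.* Let $\chi$ be the even $C^1$ function that equals $z^2$ on $[-6,6]$, vanishes for $|z|\ge10$, and whose derivative linearly interpolates the values $12,-24,0$ at $6,8,10$. In each chart, let $P_i$ act by $z\mapsto z+\varepsilon a\chi(z)$. Elsewhere let it be the identity. Then $P_i'=1+O(\varepsilon)$. By Section 3.1, $P_i$ needs at most $4\cdot5+2=22$ units.

*Second block.* For $|z|\le4$ in each chart, set
$$Q_i=20c'+z-\varepsilon az^2+\varepsilon^2(Az+Bz^2/2).$$
On $4\le|z|\le5$, let $dQ_i/dz$ decrease linearly to zero as $|z|$ grows. Join consecutive chart ranges using a derivative with a triangular graph, and keep $Q_i$ constant on the two outer rays. Each gap has length at least $0.99$, and the values to be joined differ by at most 30. Thus $|Q_i'|\le61$ in the gaps. This block needs at most 18 units.

Put $h_i=Q_i\circ P_i$. Let $R$ be the block with $R(0)=0$ whose derivative is 1 on $[-1,1]$, zero outside $[-2,2]$, and linear in between. Define
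$$g=q_1\cdots q_N\;R\circ h_N\circ\cdots\circ h_1 .$$
Then $\Pi(g)\le(1+O(\varepsilon))^N\le3/2$, and the third claim holds.

*Derivatives.* Say that $x$ *lies on* an edge of step $i$ if $P_i(x)$ has chart coordinate in $[-5,5]$. Such an $x$ belongs to $20c+[-2,2]$, and $h_i(x)\in20c'+[-5,5]$. If $x$ lies on no edge, then $q_i|h_i'(x)|\le1/2$.

Suppose that $x$ lies on an edge and that $h_i(x)\in20c''+[-2,2]$ for a state $c''$. Then $c''=c'$. Since $Q_i$ increases with the chart coordinate on $[-5,5]$, the chart coordinate $z$ of $x$ satisfies $|z|\le3$. On this range, direct expansion gives $h_i=20c'+z+O(\varepsilon)$ and
$$\begin{aligned}\sigma q_ih_i'&=(1+2\varepsilon az)\big(1-2\varepsilon a(z+\varepsilon az^2)+\varepsilon^2(A+Bz)\big)+O(\varepsilon^3)\\&=1+\varepsilon^2\bar u(z)+O(\varepsilon^3).\end{aligned}\tag{B.5}$$

If $|g'(x)|>3/4$, then every iterate entering an $h_i$ lies on an edge, and the last iterate lies in $[-2,2]$. By the preceding paragraph, these edges form a path. The coordinates $\tilde x_i$ of the iterates satisfy
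$$\tilde x_{i-1}=p_i+\sigma_iq_i(\tilde x_i+O(\varepsilon)).$$
This recursion contracts errors, so the run with $x_N=\tilde x_N$ has $x_i=\tilde x_i+O(\varepsilon)$. Equations (B.4) and (B.5), together with $0\le R'\le1$, give the first claim.

For the second claim, start from $\tilde x_N=0$ and choose preimages along the given path by the intermediate value theorem. The same estimates apply, now with $R'=1$. ∎

*Proof of Theorem 4.2.* Apply Lemma B.4 to the program of Lemma B.3, with $\varepsilon=\gamma/(C_0N)$ for a large integer constant $C_0$. Multiply the chain by $1+\gamma\varepsilon^2/2$, which keeps $\Pi(g)\le2$.

If a cover exists, a path of negative sign gives $g'(x)\le-1-\gamma\varepsilon^2/4$. Since $g'$ also vanishes somewhere, $1+g'$ changes sign and $x+g(x)$ is not injective. If no cover exists, then $\mathrm{Lip}(g)\le1-\gamma\varepsilon^2/4$.

Finally, $L=\Theta(wm)$. Hence $\gamma\varepsilon^2/4\ge2^{-CL}$ and $\sqrt L=O(w+m)$. ∎

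## C Algorithms for FELU Chains

If a block is constant, the answer is zero. Otherwise put $\Pi_\ell=\prod_{j\le\ell}\mathrm{Lip}(f_j)$ and replace $f_\ell(x)$ by $f_\ell(\Pi_{\ell-1}x)/\Pi_\ell$. This divides $g$ by $\Pi_L$ and makes every block 1-Lipschitz. We work with this normalized chain.

Choose $M=2^{\mathrm{poly}(n)}$ bounding the absolute values of all knots, all $|f_\ell(0)|$ and all $\mathrm{Lip}(f_\ell')$. Then $g'$ is $LM$-Lipschitz.

### C.1 The Approximation Scheme

Put $\theta=\frac{\delta}{10}\min(1,1/\Pi_L)$ and $r=1+\delta/(4L)$. Let $v_\ell$ be $\max(|f_\ell'|,\theta)$, rounded up to an integer power of $r$. Since $f_\ell'$ is piecewise linear, the line splits into $\mathrm{poly}(n,1/\delta)$ intervals on which $v_\ell$ is constant and $f_\ell$ is monotone.

Let $\rho=\theta/(L^2M)$, and replace each block by the map $x\mapsto\rho\lfloor f_\ell(x)/\rho\rfloor$ on $\rho\mathbb Z$. Adjacent grid points have equal or adjacent images, so intervals map onto intervals. Lemma A.1 computes the largest product $V$ of the weights along a rounded orbit in time $\mathrm{poly}(n,1/\delta)$.

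The rounded orbit of $\rho\lfloor x/\rho\rfloor$ enters block $\ell$ within $\ell\rho$ of the true orbit of $x$. The products of the derivatives along these two orbits therefore differ by at most $\theta$. As all factors are at most one in absolute value,
$$\mathrm{Lip}(g)-\theta\le V\le r^L(\mathrm{Lip}(g)+\theta).$$
Since $r^L\le1+\delta/2$, the number $\Lambda=\Pi_L(V+\theta)$ proves the first part of Theorem 4.3. ∎

### C.2 The Subexponential Algorithm

**Lemma C.1.** *Concatenate $B$ lists over $N$ symbols, with no symbol repeated within a list. Suppose that no two symbols form an alternating subsequence of length $k+2$. Then the total length is at most $2^kN+Bh^k$ for every $h\ge\max(1,\lceil\log_2B\rceil)$.*

*Proof.* For $k=0$ at most one symbol occurs. For $k\ge1$, build a balanced binary tree over the lists and assign each symbol to the lowest node containing all its occurrences. A symbol assigned to a leaf occurs once.

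Suppose that an internal node spans $B'$ lists and is assigned $N'$ symbols. These symbols occur in both children, so within either child they have no alternation of length $k+1$. By induction they contribute at most $2^kN'+B'h^{k-1}$. Summing over at most $h$ levels proves the bound. ∎

Put $\nu=L+b$, $t=\lceil\nu^{2/3}\rceil$ and $\theta=2^{-b-2}$. Append identity blocks so that $t$ divides $L$. The algorithm advances $t$ blocks at a time and retains only branches whose slopes are nearly maximal somewhere.

*Branches.* Cut the domain of each block at its knots and at the isolated solutions of $|f_\ell'|=\theta$. The resulting open intervals on which $|f_\ell'|>\theta$ are its *letters*. There are $O(H)$ of them. Put $S_0=\{0\}$, and let $S_\ell$ be the image under $f_\ell$ of $S_{\ell-1}$ and these cut points. Thus $|S_\ell|=O(LH)$.

A *word* specifies letters for consecutive blocks ending at block $\ell$. The points that follow a word $a$ are mapped monotonically onto an open interval, possibly empty, whose finite endpoints lie in $S_\ell$. Denote the inverse map by $\psi_a$.

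The map $\psi_a$ is a composition of affine maps and square roots. Each of these extends injectively to nonreal arguments and keeps them nonreal. Hence $\psi_a$ is univalent on every disc $|z-y|<r$ whose real diameter lies in its domain. Koebe's distortion theorem gives
$$\tfrac4{27}\le|\psi_a'(z)/\psi_a'(y)|\le12\qquad\text{for }|z-y|\le r/2.\tag{C.1}$$

*Cells.* On each of the two rays $|x|\ge(10M/\theta)^{L+1}$, either $|g'|\le\theta$ throughout, or all iterates remain beyond the knots and $g'$ is constant. So if $\mathrm{Lip}(g)>\theta$, some maximizer of $|g'|$ has a unit neighbourhood whose orbits stay in $[-R,R]$, for an explicit $R=2^{\mathrm{poly}(n,b)}$.

Fix a small $\mu>0$. At each time $\ell$ divisible by $t$, choose closed rational intervals in $[-R,R]$, called *cells*. We require that they be at distance at least $\mu$ from one another and from $S_\ell$, and that
$$|I|\le2^{-t}\,\mathrm{dist}(I,S_\ell).$$
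To obtain them, compute $S_\ell$ within $\mu$ and remove the $2\mu$-neighbourhoods of the computed points. Divide the rest into dyadic ranges of distance from those points, and divide each range into $2^{t+1}$ equal parts. Shorten each part by $\mu$, discarding it if it is too short.

There are $O(2^tLH\log(R/\mu))$ cells, and the uncovered set has measure $O(\mu2^tLH\log(R/\mu))$. Choose $\mu=2^{-\mathrm{poly}(n,b)}$ so that these measures, summed over all times, are less than $\theta^2/(LM)$.

A word *covers* a cell if the cell lies in the domain of its inverse. Suppose that $a$ covers $I$. By (C.1) and Cauchy's estimates, the $j$th Taylor term of $\psi_a'$ about the centre of $I$ is $O(2^{-tj})|\psi_a'|$ on $I$. Thus there is a rational polynomial $p_{a,I}$ of degree at most $k=O(\nu^{1/3})$ with
$$\big|\,p_{a,I}/|\psi_a'|-1\big|\le\eta:=\theta/(4L)\quad\text{on }I.\tag{C.2}$$

These objects can be computed with $\mathrm{poly}(n,b)$ bits. Forward maps do not amplify errors, so the margin $\mu$ lets us decide whether a word covers a cell. Inverse branches amplify errors by at most $\theta^{-L}$. Their Taylor polynomials come from $O(L)$ operations on truncated power series, whose coefficients and reciprocal divisors are bounded by $2^{\mathrm{poly}(n,b)}$ because of (C.1) and $|f_\ell'|>\theta$.

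*Algorithm.* Each cell $I$ stores a set $W(I)$ of words that start at block 1 and cover $I$. At time zero it stores the empty word. To advance from $\ell$ to $\ell+t$, proceed as follows.

1. In each cell $I$ at time $\ell$, compute the lower envelope of the $p_{a,I}$ for $a\in W(I)$, keeping one word for each distinct polynomial. This divides $I$ into closed subintervals, each with a *winning* word.

2. For every cell $I'$ at time $\ell+t$ and every word $v$ of length $t$ covering it, compute a rational interval $J\supseteq\psi_v(I')$, enlarged by at most $\mu/3$ at each end.

3. For every winning subinterval that meets $J$, put $av$ into $W(I')$, where $a$ is the winning word.

The intervals $J$ are pairwise disjoint and avoid $S_\ell$. Indeed, the $t$ blocks form a 1-Lipschitz map, distinct cells are $\mu$-separated, and both $S_\ell$ and the endpoints of the set of points following $v$ are mapped into $S_{\ell+t}$. If $J$ meets $I$, then $I\cup J$ avoids $S_\ell$. Hence $J$ lies in the domain of $\psi_a$, and $av$ does cover $I'$.

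*Running time.* The number of intersecting pairs $(I,J)$ and the number of cells are bounded by some $B=H^{O(t)}\mathrm{poly}(n,b)$. For a fixed $I$, list the distinct winners meeting each $J$ in order of first occurrence. Two winners cannot form an alternation of length $k+2$, because their polynomials cross at most $k$ times. Lemma C.1 therefore bounds the total number $N_\ell$ of stored words by
$$N_{\ell+t}\le2^kN_\ell+Bh^k,\qquad h=\lceil\log_2B\rceil .$$
Both $kL/t$ and $k^2$ are $O(\nu^{2/3})$, and $h^k\le e^{k^2+\log^2h}=O(e^{k^2}B)$. It follows that $N_\ell\le H^{O(\nu^{2/3})}\mathrm{poly}(n)$. By real root isolation, each stage takes time polynomial in $N_\ell$, $B$, $n$ and $b$.

*Correctness.* At time $L$, output the largest value of $1/p_{a,I}$ on its cell, computed within $\theta$. Output zero if no word remains. Every $1/|\psi_a'|$ is an actual absolute slope of $g$, so the output is at most $\mathrm{Lip}(g)+2\theta$. For the lower bound we may assume $\mathrm{Lip}(g)>4\theta$.

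There is an interval of length $\theta/(LM)$ around a maximizer on which $|g'|\ge\mathrm{Lip}(g)-\theta$. On this interval, every partial composition $g_\ell$ is monotone with $|g_\ell'|>\theta$. By the choice of $\mu$, some point $x$ of the interval has its orbit in a cell at every time divisible by $t$.

We claim that the cell containing $x_\ell$ stores a word $a$ with
$$1/|\psi_a'(x_\ell)|\ge(1-2\eta)^{\ell/t}|g_\ell'(x)|.$$
This holds at time zero. By (C.2), replacing $a$ with a winner at $x_\ell$ loses at most a factor $1-2\eta$. The algorithm extends that winner by the next $t$ letters of the orbit of $x$, which proves the induction step.

At time $L$, the output is therefore at least $\mathrm{Lip}(g)-4\theta$. Undoing the normalization proves the second part of Theorem 4.3. ∎

## D Narrow Networks

### D.1 Width Two

Pad every hidden layer to two units. We represent the hidden vector after layer $\ell$ by a point on one of at most $2\ell+1$ parametrized lines $t\mapsto p+tv$, allowing $v=0$. Initially there is one line, the input axis.

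On a given line, the two preactivations of the next layer are affine in $t$. Cut at their isolated zeros, giving these points weight zero. On each remaining interval there are three cases.

- If both units are active, the output lies on the image of the line under the layer's affine map. Keep the parameter $t$ and use weight 1.
- If exactly one unit is active, the output lies on a coordinate axis. Use that unit's value as the new parameter and its absolute slope as the weight.
- If neither is active, send the interval to the origin of an axis with weight zero.

Each layer adds only the two axes to the collection. Order the lines one after another, treating them as disjoint copies of $\mathbb R$. At the output layer, give each line the absolute slope of the output along it as its weight.

Lemma A.1 now applies with $P=O(L)$. As in Appendix A.1, the largest product is the Lipschitz constant and all numbers have polynomial length.

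### D.2 Width Three

We reduce from Subset Sum with positive integers $a_1,\dots,a_m$ and target $T$. A layer of width three can carry two bounded numbers, using biases to keep them positive, and compute the ReLU of one affine combination of them. Each assignment in the display below therefore takes one layer.

From the input $t$, the first layer produces $x=t_+-(t-1)_+$ and $y=0$. For each $a_i$, perform in order
$$\begin{aligned}
y&\leftarrow y+a_i(4x-2)_+,\\
y&\leftarrow y-a_i(4x-3)_+,\\
x&\leftarrow\min(4x,2-4x),\\
x&\leftarrow|x+\tfrac12|-\tfrac12,\\
x&\leftarrow x_+ .
\end{aligned}$$
The interval $0<x<1/2$ is mapped onto $(0,1]$ with $y$ unchanged. The interval $3/4<x\le1$ is mapped onto $(0,1]$ with $y$ increased by $a_i$. Every other $x\in[0,1]$ is mapped to zero. By induction, the reachable pairs with $x>0$ are exactly those in which $x\in(0,1]$ and $y$ is a subset sum.

Two more layers compute $(x-|y-T|)_+$. If $T$ is not a subset sum, this function vanishes identically. Otherwise it equals 0 at $t=0$ and 1 at some $t\in[0,1]$, so its Lipschitz constant is at least 1. This proves Theorem 4.4. ∎
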